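# Uniqueness, Not Garbling: A Short Proof of Advantage Sufficiency in Rate-Limited Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

What should an agent say when every message is subject to an information budget? Chauhan and Bera (2026) answer with their advantage-sufficiency theorem, T1.B. Wherever the budget has a positive price, an optimal message depends on the sender's history only through a receiver-facing statistic. Their proof constructs a garbled encoder, shows that it preserves a joint law and hence the value, and then compares information costs. We give a shorter proof. At each history, the optimal message distribution maximizes a strictly concave function. Histories with the same advantage have the same function up to a constant, so they have the same maximizer. The argument covers every optimum, every dual optimizer, any finite number of agents, arbitrary common randomness, and finite or discounted infinite horizons. We also examine the accompanying remark that the zero-loss rate equals the entropy of the statistic. That entropy gives an upper bound, which can be strict.

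## 1 Introduction

An agent reporting to a teammate over a narrow channel must discard most of what it has seen. Chauhan and Bera (2026) identify what an optimal agent discards. Their theorem T1.B states that every optimal solution of a rate-limited Dec-POMDP satisfies

$$I(H^i_t;M^i_t\mid \Psi^i_t,U)=0 \tag{1}$$

at each stage $(i,t)$ whose rate constraint has a positive multiplier. Here $H^i_t$ is the sender's history, $M^i_t$ its message, and $U$ the common randomness. The statistic $\Psi^i_t$ records the sender's posterior on the receiver's history and the net continuation payoffs. We take T1.B as their main theorem, since it leads their theory and motivates the reference sender in their experiments.

By a *row* of an encoder we mean its message distribution at one history. By *garbling* we mean averaging the rows that share a value of $\Psi^i_t$. The original proof shows that garbling improves any encoder violating (1). We show instead that each optimal row is the only solution of a small optimization problem whose data are determined by $\Psi^i_t$ and $U$.

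**Contributions:**

1. **A short, complete proof of T1.B** (Section 4.1). It uses no lemma from the original paper.
2. **The coarsest sufficient statistic** (Section 4.2). The advantage alone can replace $\Psi^i_t$, and nothing coarser can.
3. **The status of the zero-loss rate** (Section 4.3). We prove an entropy upper bound and give a three-state example in which equality fails.

Section 3 contains the definitions, Appendix A the formal statements, and Appendix B the proofs. The entire proof of T1.B is in B.1 and B.2.

## 2 Related work

**Information-constrained decisions.** Writing mutual information as a minimum over reference distributions is classical (Blahut, 1972). It leads to logit formulas for optimal decisions in dynamic rational inattention (Steiner et al., 2017) and in information-regularized control (Tanaka et al., 2017). Gottwald and Braun (2019, equations 13–14) obtain such a formula for networks of agents, with payoffs net of downstream information costs. Combined with a duality argument, their formula offers another route to (1) for finite horizons and finite common randomness. Our proof shortens that route too, because it never solves the local problem. It needs neither first-order conditions nor a partition function.

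**The closest proof, and what it requires.** Chauhan and Bera (2026, Appendix B.1) pass to a Lagrangian, charge information against fixed reference distributions, and garble. We keep their first two ideas, prove what we need of them, and replace the third. Armstrong (2026) uses a similar averaging of rows for the information bottleneck.

**Teams and duality.** Varying one decision while fixing all others is the person-by-person method of team theory (Radner, 1962). That randomization or time sharing closes a duality gap is also well known (Lasserre, 2001; Yu and Lui, 2006). None of these ingredients is ours. Our contribution is the short derivation of T1.B from them.

## 3 Method

### 3.1 Setting

There are finitely many agents, with finite state, observation, action and message spaces. The horizon is $T\le\infty$ and the discount is $\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$. Rewards satisfy $|r_t|\le r_{\max}$. All agents see a *seed* $U$ that is independent of the environment.

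At step $t$, the history $H^i_t$ of agent $i$ consists of its observations so far, its earlier actions, and the messages it sent or received earlier. The agent draws

$$M^i_t\sim\mu^i_t(\cdot\mid H^i_t,U).$$

A fixed channel, of any topology, delivers the messages. Each agent then draws an action from $\pi^i_t$, given its history, the seed, and the messages it has just sent and received. The team earns $r_t$ and the state moves. All draws use fresh private randomness.

A *pair* $\theta=(\pi,\mu)$ specifies these kernels, measurably in the seed, together with the law of the seed. Plugging in $U=u$ gives a seedless pair $\theta_u$.

### 3.2 Rate accounting

Logarithms are in base two, $D$ is relative entropy, and $0\cdot(\pm\infty)=0$. The return and rates of a pair are

$$J(\theta)=\mathbb E\sum_t\gamma^{t-1}r_t,\qquad I_{i,t}(\theta)=I(H^i_t;M^i_t\mid U).$$

A pair is *feasible* at rate $R\ge0$ if every $I_{i,t}(\theta)\le R$. Let $V(R)$ be the supremum of $J$ over feasible pairs. A feasible pair attaining it is *optimal*.

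For nonnegative, summable multipliers $\lambda=(\lambda_{i,t})$, put

$$L_\lambda(\theta)=J(\theta)+\sum_{i,t}\lambda_{i,t}\bigl(R-I_{i,t}(\theta)\bigr),\qquad d(\lambda)=\sup_\theta L_\lambda(\theta).$$

A *dual optimizer* is a minimizer of $d$. Returns and rates are bounded, and each is an average over the seed, so

$$L_\lambda(\theta)=\mathbb E\,L_\lambda(\theta_U). \tag{2}$$

At any stage of a seedless pair, with history $H$, message $M$ and encoder $\mu$, every distribution $q$ on messages satisfies

$$\mathbb E\,D\bigl(\mu(\cdot\mid H)\,\|\,q\bigr)=I(H;M)+D(P_M\|q)\ \ge\ I(H;M), \tag{3}$$

with equality when $q$ is the law $P_M$ of $M$. To see this, take expectations in $\log(\mu/q)=\log(\mu/P_M)+\log(P_M/q)$.

### 3.3 The receiver-facing statistic

Fix a pair $\theta$ and multipliers $\lambda$. The following definitions are made separately under each $\theta_u$, and we suppress $u$.

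Let $q^j_s$ be the law of $M^j_s$. The continuation payoff, net of downstream information costs, is

$$W_t=\sum_{s\ge t}\gamma^{s-1}r_s-\sum_{s>t}\sum_j\lambda_{j,s}\,D\bigl(\mu^j_s(\cdot\mid H^j_s)\,\|\,q^j_s\bigr).$$

It is bounded above, so its expectations are defined in $[-\infty,\infty)$.

Fix a stage $(i,t)$ and abbreviate $H^i_t,M^i_t,\mu^i_t,q^i_t$ to $H,M,\mu,q$. Let $Y$ be the receiver's history at step $t$, or the tuple of all other agents' histories if there are several. For each $h$ of positive probability, define the *receiver posterior* and the *response profile*

$$\kappa_h(y)=\mathbb P(Y=y\mid H=h),\qquad \tilde u_h(y,m)=\mathbb E^{m}[W_t\mid H=h,\ Y=y].$$

Under $\mathbb E^m$ the message $M$ is forced to be $m$, while all other kernels and all references $q^j_s$ stay fixed. Set $\tilde u_h(y,m)=0$ when $\kappa_h(y)=0$. The receiver-facing statistic is

$$\Psi^i_t=(\kappa_H,\tilde u_H).$$

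It determines the value of sending each message,

$$Q(h,m)=\sum_y\kappa_h(y)\,\tilde u_h(y,m)=\mathbb E^m[W_t\mid H=h]. \tag{4}$$

It therefore also determines the *advantage* $A(h)$, which we define as the vector $(Q(h,m))_{m:\,q(m)>0}$ modulo the addition of a common real constant.

## 4 Results

### 4.1 Advantage sufficiency

Theorem 1 establishes (1). The idea is that, at an optimum, the row at $h$ maximizes

$$\phi_h(p)=\sum_m p(m)\,Q(h,m)-\lambda_{i,t}\,D(p\|q) \tag{5}$$

over message distributions $p$. When $\lambda_{i,t}>0$ the maximizer is unique. Equal advantages therefore force equal rows.

The table compares the steps of the two proofs.

| Task | Chauhan and Bera | This paper |
|---|---|---|
| Pass to the Lagrangian | Convex, compact achievable region and strong duality | A supergradient, with no compactness |
| Turn rates into stage costs | Variational formula | The same, by (3) |
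| Choose a competitor | Garble the encoder on each atom of $\Psi^i_t$ | Change one row |
| Evaluate its payoff | Conditional independence of histories, preservation of a joint law, and a value decomposition | Condition on $H=h$ |
| Conclude | Chain rule and contradiction | Strict concavity |

The suboptimality statement T1.C is the contrapositive. A feasible code that violates (1) at a positively priced stage is not optimal, whether or not it was designed to reconstruct the state.

### 4.2 What the optimal code carries

The proof uses $\Psi^i_t$ only through the advantage. Solving (5) recovers the known logit formula and gives a converse: histories with different advantages have different rows. The advantage is thus the coarsest statistic for which (1) holds (Corollary 2).

### 4.3 The zero-loss rate

After stating (1), Chauhan and Bera describe the zero-loss rate as the entropy of the statistic. This equality does not follow from (1), and for the statistic above it can fail. Two histories may call for the same action with different margins. The statistic separates them, although a lossless code need not. Proposition 3 proves the upper bound and gives such an example.

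## 5 Discussion and limitations

- **Definitions.** We worked from the statement and proof overview in the original paper and have not seen its supplement. Section 3 writes out objects described there in words. Theorem 1 holds for every statistic that determines the advantage, so it is unaffected by baselines, rescaling, or extra coordinates in the response profile.
- **The multiplier must be positive.** In a one-step problem with zero reward and a receiver who observes nothing, $\Psi^i_t$ is constant. Every feasible encoder is optimal, including the informative ones.
- **Rows must be free to vary.** Like T1.B, the result concerns unrestricted encoders. It makes no claim about a parameterized family or a learner.
- **Other results.** We do not treat belief sufficiency (T1.A), compression loss (T2), or identifiability (T3). None is used here.

## 6 Conclusion

Once information has a positive price, each history presents the sender with a problem that has exactly one solution. The advantage specifies that problem, so it also specifies the law of the message.

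## LLM Disclosure

This paper, including its proofs, was written by a language model. The proofs have not been machine-checked.

## Appendix A: Theorem statements

The only assumptions are those of Section 3.1. They correspond to A1, A5, A6 and A8 of Chauhan and Bera.

**Theorem 1 (advantage sufficiency, T1.B).** *Let $\theta$ be any optimal pair at rate $R\ge0$, let $\lambda$ be any dual optimizer, and suppose $\lambda_{i,t}>0$. Then*

$$I(H^i_t;M^i_t\mid\Psi^i_t,U)=0.$$

*The same holds with $\Psi^i_t$ replaced by any function $\Phi$ of $(H^i_t,U)$ that, together with $U$, determines the advantage.*

**Corollary 2 (minimality).** *Suppose also that $R>0$. For almost every seed value and every history $h$ of positive probability,*

$$\mu(m\mid h)\ \propto\ q(m)\,2^{Q(h,m)/\lambda_{i,t}}.$$

*Two such histories have the same row if and only if they have the same advantage.*

For the last statement, let $\bar V=\sup_\theta J(\theta)$ and let $R_0=\inf\{R:V(R)=\bar V\}$ be the zero-loss rate. Write $\operatorname{Ent}$ for Shannon entropy.

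**Proposition 3 (zero-loss rate).**

*(a) Some deterministic seedless pair attains $\bar V$ and has each $M^i_t$ a function of $\Psi^i_t$, computed at $\lambda=0$. For this pair, $R_0\le\sup_{i,t}\operatorname{Ent}(\Psi^i_t)$.*

*(b) There is a one-step problem with $R_0<1$ in which the sender's statistic satisfies $\operatorname{Ent}(\Psi\mid U)=\log3$ for every pair attaining $\bar V$.*

## Appendix B: Proofs

We use three textbook facts:

- Relative entropy is nonnegative, and vanishes only when its arguments agree.
- Entropy is strictly concave.
- A finite concave function $f$ on a convex subset of $\mathbb R^N$ has a supergradient at every interior point $b$. This is a vector $g$ with $f(b')\le f(b)+g\cdot(b'-b)$ throughout the domain (Rockafellar, 1970, Theorem 23.4).

### B.1 Time sharing closes the duality gap

**Lemma.** *If $R>0$, then $\inf_\lambda d(\lambda)\le V(R)$.*

*Proof.* Fix a finite $n\le T$. For a nonnegative budget vector $b=(b_{i,t})_{i,\,t\le n}$, let

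$$V_n(b)=\sup\{J(\theta): I_{i,t}(\theta)\le b_{i,t}\text{ for all }i\text{ and all }t\le n\}.$$

This is finite, because returns are bounded and constant messages have rate zero. It is nondecreasing. It is also concave: choosing between two pairs by a coin included in the seed averages both their returns and their rates.

Let $\lambda$ be a supergradient of $V_n$ at the interior point $R\mathbf 1$. Monotonicity gives $\lambda\ge0$. Extend $\lambda$ by zero after step $n$. Each pair $\theta$ meets the budget given by its own rates, so

$$J(\theta)\le V_n(R\mathbf 1)+\sum_{i,t}\lambda_{i,t}\bigl(I_{i,t}(\theta)-R\bigr).$$

Thus $d(\lambda)\le V_n(R\mathbf1)$. If $T<\infty$, take $n=T$.

If $T=\infty$, making all messages after step $n$ constant shows that

$$V_n(R\mathbf1)\le V(R)+\frac{2r_{\max}\gamma^n}{1-\gamma}.$$

Let $n\to\infty$. ∎

### B.2 Theorem 1: equal advantages give equal rows

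If $R=0$, then $M$ is independent of $H$ given $U$, and the conclusion is immediate. Assume $R>0$ and write $L=L_\lambda$.

**Remove the constraint and the seed.** Since $\lambda$ minimizes $d$, the lemma and the feasibility of $\theta$ give, for every pair $\theta'$,

$$L(\theta')\le d(\lambda)\le V(R)=J(\theta)\le L(\theta).$$

So $\theta$ maximizes $L$. By (2), $\theta_u$ also maximizes $L$ for almost every $u$. Fix such a $u$, and write $\theta$ for $\theta_u$.

**Change one row.** Fix $h$ with $\mathbb P(H=h)>0$ and put $p_h=\mu(\cdot\mid h)$. Let $\theta^p$ be $\theta$ with this row replaced by a distribution $p$.

In $L(\theta^p)$, replace each rate $I_{j,s}(\theta^p)$ by the expected divergence, under $\theta^p$, of the row used at $(j,s)$ from the *original* marginal $q^j_s$. Call the result $F(p)$. By (3),

$$F(p)\le L(\theta^p)\le L(\theta)=F(p_h). \tag{6}$$

The choice of $p$ affects nothing on the event $H\ne h$. On $H=h$, it affects only the charge $\lambda_{i,t}D(p\|q)$ and the continuation $W_t$, since every other term is settled before the messages of step $t$ are drawn. By (4) and (5),

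$$F(p)=C+\mathbb P(H=h)\,\phi_h(p),$$

where $C$ does not depend on $p$. Both summands are bounded above and $F(p_h)$ is finite, so $C$ and $\phi_h(p_h)$ are finite. Hence (6) says that $p_h$ maximizes $\phi_h$.

**Use uniqueness.** The function $\phi_h$ is finite exactly on the simplex of distributions supported in

$$\{m:q(m)>0,\ Q(h,m)>-\infty\}.$$

There it is a linear function plus $\lambda_{i,t}$ times entropy. It is therefore strictly concave, and $p_h$ is its only maximizer.

If $A(h)=A(h')$, then $\phi_h$ and $\phi_{h'}$ differ by a constant, so $p_h=p_{h'}$. The law of $M$ given $(H,U)$ thus depends only on $(\Phi,U)$, which means $I(H;M\mid\Phi,U)=0$. By (4), we may take $\Phi=\Psi^i_t$. ∎

### B.3 Corollary 2: different advantages give different rows

Put

$$Z_h=\sum_m q(m)2^{Q(h,m)/\lambda_{i,t}},\qquad g_h(m)=\frac{q(m)2^{Q(h,m)/\lambda_{i,t}}}{Z_h},$$

with $2^{-\infty}=0$. Since $\phi_h(p_h)$ is finite, $Z_h>0$. Substitution gives

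$$\phi_h(p)=\lambda_{i,t}\bigl(\log Z_h-D(p\|g_h)\bigr),$$

so $p_h=g_h$. On the support of $q$,

$$Q(h,m)=\lambda_{i,t}\log\frac{p_h(m)}{q(m)}+\lambda_{i,t}\log Z_h.$$

Thus the row determines the advantage. The converse was proved in B.2. ∎

### B.4 Proposition 3: entropy bounds the zero-loss rate

**The upper bound.** Deterministic seedless pairs form a finite or countable product of finite sets. This space is compact, and $J$ is continuous on it. Drawing all random choices in advance writes the return of any pair as an average of returns of such pairs. Hence one of them attains $\bar V$.

Number the messages, and give the triples $(i,t,h)$ positive summable weights. Among the deterministic seedless maximizers of $J$, choose one that minimizes the weighted sum of its message numbers. It exists by compactness.

At a history $h$ of positive probability, switching the message from $m$ to $m'$ changes $J$ by

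$$\mathbb P(H=h)\bigl(Q(h,m')-Q(h,m)\bigr),$$

with $Q$ computed at $\lambda=0$. The message sent is therefore the lowest-numbered maximizer of $Q(h,\cdot)$. By (4), it is a function of $\Psi^i_t$. So every rate satisfies $I_{i,t}=\operatorname{Ent}(M^i_t)\le\operatorname{Ent}(\Psi^i_t)$, which proves (a).

**Strictness.** Let the sender observe $X$, uniform on $\{-1,1,2\}$, and have at least two messages available. The receiver has no observation of its own and chooses $a\in\{0,1\}$. The reward is $aX$. Sending the sign of $X$ attains the full-information value, so

$$R_0\le\operatorname{Ent}(\operatorname{sign}X)=\log3-\tfrac23<1.$$

Now take any pair attaining that value. For almost every seed value, some message $m_1$ in use triggers $a=1$ surely, and another message $m_0$ triggers $a=0$ surely. There are no downstream costs, so

$$Q(x,m_1)-Q(x,m_0)=x.$$

Given the seed, $\Psi$ and $X$ therefore determine each other, and $\operatorname{Ent}(\Psi\mid U)=\log3$. ∎
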